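# THE OPTIMAL COMPETITIVE RATIO OF GLOBAL MINIMIZATION UNDER THE VANDERBEI CONDITION

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider ε-minimization of a function satisfying the Vanderbei condition on an n-dimensional box, n ≥ 2. The number of evaluations made by a method is compared with the least number sufficient for the given function. A uniform grid needs about ρ(ε)⁻ⁿ evaluations, where ρ is the inverse modulus of continuity. For every unbounded modulus, we prove that the best possible ratio has order ε^{3/2}ρ(ε)⁻ⁿ when n = 2, 3. In general the exponent 3/2 is replaced by √(2n) + O(n^{1/4}). A deterministic bisection algorithm attains the optimal exponent in every dimension, even among randomized methods. We also characterize the moduli for which a margin in the condition makes the ratio bounded.

## 1. Introduction

Covering methods of global optimization rely on a known bound for the variation of the objective function. The condition introduced by Vanderbei [1] supplies such a bound for any continuous function on a box. Under this condition, Arutyunova, Dulliev and Zabotin [2] constructed a branch-and-bound method, their Algorithm II, and proved that it stops at an ε-optimal point after finitely many iterations. A diagonal method was later extended to the same class in [3].

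A stronger guarantee bounds the *competitive ratio*: the number of evaluations divided by the number used by the best method for the function at hand. For Lipschitz functions of one variable, Hansen, Jaumard and Lu [4] showed that Piyavskii's method [5] has a bounded ratio. In several variables, Bachoc, Cesari and Gerchinovitz [6] obtained a logarithmic ratio under a *margin* assumption: the true Lipschitz constant is at most θ < 1 times the known one. Zhao [7] removed the logarithm, found the sharp dependence of the underlying lower bound on θ in the maximum norm, and showed that a margin near the optimizers suffices. These results do not determine the ratio for n ≥ 2 without a margin, which is the setting of [2], even for Lipschitz functions.

This paper treats that setting. We reduce the question to a geometric one: if N Euclidean balls cover a box, how much volume can become uncovered when their radii are slightly decreased? Upper and lower bounds for this volume give the order of the optimal ratio for n = 2, 3 and the leading term √(2n) of its exponent for large n. They also show that Algorithm II of [2] misses the optimal ratio by a power of ε. For a fixed n ≥ 4 we prove that the algorithm below has the optimal exponent, but we do not find the exact value of that exponent.

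## 2. Problem statement and description of the algorithm

Let $P\subset\mathbb R^n$, $n\ge2$, be a closed axis-parallel box with nonempty interior. The norm is Euclidean, $B(s,R)$ is a closed ball, and $B=B(0,1)$. Fix $L:(0,\infty)\to(0,\infty)$. Unless stated otherwise, the positive constants $c,C$ depend only on $n,P,L$. They may change from line to line.

**Definition 1** [1]. *The class $\mathcal F$ consists of the functions $f:P\to\mathbb R$ such that*
$$|f(x)-f(y)|\le L(\eta)\|x-y\|+\eta\qquad(x,y\in P,\ \eta>0).$$

Equivalently, $|f(x)-f(y)|\le\omega(\|x-y\|)$, where $\omega(t)=\inf_{\eta>0}(L(\eta)t+\eta)$. We assume that $\omega$ is unbounded. This is weaker than the assumption $\inf L>0$ made for Algorithm II in [2]. Then $\omega$ is a concave increasing homeomorphism of $[0,\infty)$, with convex inverse
$$\rho(v)=\sup_{0<\eta<v}\frac{v-\eta}{L(\eta)}.$$
The class $\mathcal F$ contains the functions $\mathrm{const}\pm\omega(\|\cdot-s\|)$ and is closed under finite maxima and minima.

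Put $f_*=\min_Pf$. The problem is to find an *ε-optimal* point, that is, a point $x$ with $f(x)\le f_*+\varepsilon$, where $0<\varepsilon\le1$. A *method* knows $P,L,\varepsilon$, evaluates $f$ adaptively, and returns one of the evaluated points. It may be randomized. For every $f\in\mathcal F$ it must return an ε-optimal point with probability at least $2/3$.

**Definition 2.** *A finite set $S\subset P$ is a certificate for $f$ if the balls*
$$B\bigl(s,\rho(f(s)-\min\nolimits_Sf+\varepsilon)\bigr),\qquad s\in S,\tag{1}$$
*cover $P$. The least size of a certificate is denoted by $N_*(f,\varepsilon)$.*

This is Evtushenko's stopping rule [8]. As in [4, 6], $N_*(f,\varepsilon)$ is the least number of evaluations of $f$ made by any deterministic method. Indeed, a method can test a prescribed set $S$ first and stop if the balls (1) cover $P$. Conversely, if these balls miss a point $z$, then the function $\max_{s\in S}(f(s)-\omega(\|\cdot-s\|))\in\mathcal F$ agrees with $f$ on $S$ and is less than $\min_Sf-\varepsilon$ at $z$. Thus a deterministic method cannot stop at $S$.

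The *competitive ratio* of a method is the supremum over $f\in\mathcal F$ of its expected number of evaluations divided by $N_*(f,\varepsilon)$. Let $\mathcal R_*(\varepsilon)$ be the infimum of this ratio over all methods, and let $\mathcal R(\varepsilon)$ be the ratio of the following algorithm. For a box $Q$ with center $x(Q)$ and half-diagonal $r(Q)$, write $\underline f(Q)=f(x(Q))-\omega(r(Q))$.

### Algorithm

**Step 0.** Put $\mathcal P=\{P\}$ and evaluate $f(x(P))$.

**Step 1.** Choose $Q\in\mathcal P$ with the least $\underline f(Q)$. Let $F$ be the least value of $f$ found so far.

**Step 2.** If $F-\underline f(Q)\le\varepsilon$, return a point with value $F$ and stop.

**Step 3.** Bisect the longest edge of $Q$, breaking ties by the least coordinate index. Replace $Q$ in $\mathcal P$ by its two halves, evaluate $f$ at their centers, and go to Step 1.

***Comments on the algorithm***

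**1.** The scheme is known. It is the method of Perevozchikov [9] and Munos [10], with the stopping rule of [6] and with $\omega$ in place of a Lipschitz bound. What is new here is the analysis of its ratio.

**2.** All boxes of depth $j$ are congruent, and the ratios of their edges are bounded independently of $j$. Their half-diagonal therefore satisfies $r_j\asymp2^{-j/n}$. The center of a box of depth $j$ is at distance at least $cr_j$ from the center of any other box of depth at most $j$, since the latter center is not interior to the former box.

**3.** The rule in Step 1 matters. Algorithm II of [2] selects the least $f(x(Q))$, and its ratio is at least $c\rho(\varepsilon)^{-n}$ for small $\varepsilon$. To see this, let $P',P''$ be the halves produced by its first iteration and take
$$f(x)=\bigl(h-\omega(\|x-x(P'')\|)\bigr)_+-\bigl(h-\omega(\|x-z\|)\bigr)_+ .$$
Here $z$ and $h>0$ are fixed so that the two supports lie inside $P''$, at distance at least $\rho(2h)$ from each other. Then $f\in\mathcal F$. Algorithm II bisects all of $P'$ into boxes of half-diagonal at most $\rho(\varepsilon)$ before it selects $P''$. On the other hand, $N_*(f,\varepsilon)\le C$: a certificate consists of $z$ together with $\rho(h)$-nets of $\partial B(z,\rho(h))$ and of $P\setminus B(z,\rho(h))$.

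**Proposition 1.** *The algorithm returns an ε-optimal point after at most $C\rho(\varepsilon)^{-n}$ evaluations. Every bisected box $Q$ satisfies*
$$\varepsilon<\omega(r(Q)),\qquad f(x(Q))-f_*\le\omega(r(Q)).\tag{2}$$

**Proof.** A box containing a minimizer has $\underline f\le f_*$, so the box chosen at Step 1 has $\underline f(Q)\le f_*$. This gives the second inequality in (2) and shows that $F\le f_*+\varepsilon$ on stopping. If $Q$ is bisected, then $\varepsilon<F-\underline f(Q)\le\omega(r(Q))$. There are at most $C\rho(\varepsilon)^{-n}$ boxes with $r(Q)>\rho(\varepsilon)$. □

To state the main result, put
$$\gamma_n^-=\max\Bigl\{\frac32,\ \sqrt{2n}-3n^{1/4}-2\Bigr\},\qquad \gamma_n^+=\min_{2\le m\le n}\Bigl(m-1+\frac12\Bigl\lfloor\frac nm\Bigr\rfloor\Bigr).$$
Both numbers equal $3/2$ for $n=2,3$. The choices $m=\max\{2,\lceil\sqrt{n/2}\rceil\}$ and $m=2$ give $\gamma_n^+\le\sqrt{2n}$ and $\gamma_n^+<n-1/4$.

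**Theorem 1.** *For every $L$ with unbounded $\omega$ and every $n\ge2$, the following hold.*

*(a) For $0<\varepsilon\le1$,*
$$c\,\varepsilon^{\gamma_n^+}\rho(\varepsilon)^{-n}\le\mathcal R_*(\varepsilon)\le\mathcal R(\varepsilon)\le C\,\varepsilon^{\gamma_n^-}\rho(\varepsilon)^{-n}.$$

*(b) If $\mathcal R_*(\varepsilon)=O(\varepsilon^\gamma\rho(\varepsilon)^{-n})$ for some $\gamma\ge0$, then the same is true of $\mathcal R(\varepsilon)$. Moreover, $\mathcal R(2^{-k})\le C\mathcal R_*(2^{-k})$ for a set of positive integers $k$ of lower density at least $1-\gamma_n^+/(n-1/4)>0$.*

*(c) If $\omega(t)=\mathrm{const}\cdot t^\alpha$ with $0<\alpha\le1$, then $\mathcal R(\varepsilon)\le C\log(2/\varepsilon)\,\mathcal R_*(\varepsilon)$ for all $0<\varepsilon\le1$.*

The second result describes how far the Lipschitz results of [6, 7] extend.

**Theorem 2.** *Fix $0<\theta<1$. Restrict the supremum defining the competitive ratio to $f\in\theta\mathcal F$, while still requiring correctness on $\mathcal F$. If $\rho(2v)=O(\rho(v))$ as $v\to0$, the ratio of the algorithm is bounded as $\varepsilon\to0$. Otherwise the ratio of every method is unbounded.*

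## 3. Reduction to covers by balls

A *cover* is a family of balls $B(s_i,R_i)$, $i=1,\dots,N$, with centers in $P$, whose union contains $P$. Its *depth function* is
$$\varphi(x)=\max_i\bigl(\omega(R_i)-\omega(\|x-s_i\|)\bigr).$$
Note that $\varphi\in\mathcal F$. Define
$$G(v)=\sup\frac{\operatorname{vol}\{x\in P:\varphi(x)\le v\}}{N},$$
the supremum being taken over all covers. The function $G$ is nondecreasing and bounded by $\operatorname{vol}P$.

We begin with the standard argument for a hidden minimum.

**Proposition 2.** *Let $B_1,\dots,B_M$ be disjoint sets. Let $f_0,f_i,g_i\in\mathcal F$ satisfy $f_i=g_i=f_0$ outside $B_i$, and suppose that all ε-optimal points of $g_i$ lie in $B_i$. Then every method makes at least $M/9$ evaluations in expectation on some $f_i$, $1\le i\le M$.*

**Proof.** Choose $i$ uniformly, and run the method on $f_0,f_i,g_i$ with the same random bits. With probability at least $2/3$, the first $\lfloor M/3\rfloor$ evaluations of $f_0$ (or all of them, if there are fewer) miss $B_i$. With probability at least $2/3$, the method succeeds on $g_i$. When both events occur, the three runs agree through these evaluations and cannot yet have stopped. So the run on $f_i$ makes more than $M/3$ evaluations with probability at least $1/3$. □

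**Proposition 3.** *We have*
$$cG(\varepsilon)\rho(\varepsilon)^{-n}\le\mathcal R_*(\varepsilon)\le\mathcal R(\varepsilon)\le1+C\sum_{j:\,r_j>\rho(\varepsilon)}G(3\omega(r_j))\,r_j^{-n}.\tag{3}$$
*In particular, if $0\le\beta\le n-1/4$ and $G(v)\le Av^\beta$ for all $v\ge\varepsilon$, then*
$$\mathcal R(\varepsilon)\le1+CA\varepsilon^\beta\rho(\varepsilon)^{-n}.\tag{4}$$

**Proof.** Take a cover by $N$ balls and put $U=\{\varphi\le\varepsilon\}$ and $d=2\rho(\varepsilon)$. A maximal $2d$-separated set $z_1,\dots,z_M$ in $U$ has $M\ge c\rho(\varepsilon)^{-n}\operatorname{vol}U$. Define
$$f_0=\max\{\varphi,\ \varepsilon+\omega(d)\},\qquad f_i=g_i=\min\{f_0,\ \varepsilon+\omega(\|\cdot-z_i\|)\}.$$
Since $\varphi\le\varepsilon+\omega(\|\cdot-z_i\|)$, we have $f_i\ge\varphi$ everywhere, and $f_i=f_0>2\varepsilon$ outside the open ball of radius $d$ about $z_i$. Also $\min f_i=f_i(z_i)=\varepsilon$. As $f_i(s_l)\ge\omega(R_l)$ for every $l$, the centers of the cover together with $z_i$ form a certificate for $f_i$. Proposition 2 gives $\mathcal R_*(\varepsilon)\ge M/(9(N+1))$, which proves the first inequality.

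For the last inequality, let $\varphi$ be the depth function of the cover (1) given by a smallest certificate for $f$. Then $\varphi\le f-f_*+\varepsilon$. By (2), $\varphi\le3\omega(r_j)$ throughout each bisected box of depth $j$. Comparing volumes, there are at most $CN_*(f,\varepsilon)G(3\omega(r_j))r_j^{-n}$ such boxes. Each bisection costs two evaluations.

Finally, concavity gives $\omega(r_j)\le\varepsilon r_j/\rho(\varepsilon)$ when $r_j>\rho(\varepsilon)$. Summing the geometric series $\sum r_j^{\beta-n}$ yields (4). □

## 4. Volume estimates for covers

The lower bound places points on spheres in orthogonal subspaces, as in Lenz's construction for repeated distances.

**Proposition 4.** *$G(v)\ge cv^{\gamma_n^+}$ for $0<v\le1$.*

**Proof.** Fix $2\le m\le n$ and a small $\tau>0$. Split $\mathbb R^{n+1}$ into $m$ nonzero orthogonal subspaces of dimension at most $\lfloor n/m\rfloor+1$. Choose them so that all $m$ components of $(0,\dots,0,1)$ have norm $m^{-1/2}$. Take a minimal $\sqrt\tau$-net in the unit sphere of each subspace. The union $\mathcal E$ of these nets has at most $C\tau^{-\lfloor n/m\rfloor/2}$ elements. Every unit vector $y$ has a component of norm at least $m^{-1/2}$, so some $e\in\mathcal E$ satisfies
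$$\langle y,e\rangle\ge a:=(1-\tau/2)m^{-1/2}.$$

The stereographic map $y(x)=(2x,1-\|x\|^2)/(1+\|x\|^2)$ is 2-Lipschitz. For $e=(e',e_0)\in\mathcal E$ with $e_0\ge0$, put
$$s_e=\frac{e'}{e_0+a},\qquad R_e=\frac{\sqrt{1-a^2}}{e_0+a}.$$
Then $\|s_e\|\le2\sqrt m$, $R_e\ge1/3$, and
$$(1+\|x\|^2)\bigl(\langle y(x),e\rangle-a\bigr)=(e_0+a)\bigl(R_e^2-\|x-s_e\|^2\bigr).\tag{5}$$
Let $b=1/(4\sqrt m)$. If $\|x\|\le b$ and $\langle y(x),e\rangle\ge a$, then $e_0\ge a-2b\ge0$. Hence the balls $B(s_e,R_e)$ cover $B(0,b)$.

The points $x$ for which all components of $y(x)$ have norm $m^{-1/2}$ form a smooth manifold of codimension $m-1$ through $0$. Let $Z$ be the part of its $\tau$-neighborhood inside $B(0,b/2)$. Then $\operatorname{vol}Z\ge c\tau^{m-1}$. On $Z$ we have $\langle y(x),e\rangle\le a+3\tau$ for all $e\in\mathcal E$, so (5) gives $\|x-s_e\|\ge R_e-C\tau$.

Apply a fixed similarity taking $B(0,2\sqrt m)$ into $P$. Cover the part of $P$ outside the image of $B(0,b)$ by at most $C$ further balls that miss the image of $B(0,b/2)$. Since $\omega$ is Lipschitz away from $0$, the depth is at most $C\tau$ on the image of $Z$. Thus $G(C\tau)\ge c\tau^{m-1+\lfloor n/m\rfloor/2}$. Monotonicity of $G$ covers the remaining values of $v$. □

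For the upper bounds it suffices to consider small $v$. Fix a cover by $N$ distinct balls, put $U=\{x\in P:\varphi(x)\le v\}$, and assume that $V=\operatorname{vol}U>0$. We use the power functions [11]
$$p_i(x)=R_i^2-\|x-s_i\|^2,\qquad p=\max_ip_i .$$
The function $\rho$ is Lipschitz on bounded intervals. Hence, for $x\in U$,
$$R_i\le\rho(\omega(\|x-s_i\|)+v)\le\|x-s_i\|+Cv .$$
It follows that $R_i\le C$ and that, with $\sigma=C_0v$ for a suitable constant $C_0$,
$$p\ge0\ \text{ on }P,\qquad R_i-\|x-s_i\|\le\sigma\ \text{ and }\ p_i(x)\le\sigma\ \text{ for }x\in U.\tag{6}$$

**Proposition 5.** *$G(v)\le Cv^{3/2}$ for $0<v\le1$.*

**Proof.** The convex polytopes $W_i=\{x\in P:p_i(x)=p(x)\}$ cover $P$, and $W_i\subset B(s_i,R_i)$. The set $U$ is the union of the sets
$$U_{ik}=\{x\in U\cap W_i:\ |x^k-s_i^k|\ge\|x-s_i\|/\sqrt n\},\qquad 1\le k\le n.$$
On a line parallel to the $k$-th axis, the last inequality defines two rays. Along each of them $\|x-s_i\|$ changes at rate at least $1/\sqrt n$. By (6), the line meets $U_{ik}$ in length at most $2\sqrt n\,\sigma$.

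Fix $k$ and a second coordinate, and consider the planes $\Pi$ parallel to these two axes. For almost every $\Pi$, no difference $p_i-p_l$ with $i\ne l$ vanishes identically on $\Pi$. The polygons $W_i\cap\Pi$ of positive area then tile $P\cap\Pi$. Their adjacency graph is planar, so they have at most $2\cdot3N+4N$ sides in total, and the same number of vertices.

Write $x\in U\cap W_i\cap\Pi$ as a convex combination $\sum\mu_zz$ of the vertices of its polygon. Then
$$\sum\mu_z\|z-x\|^2=p_i(x)-\sum\mu_zp_i(z)\le\sigma,$$
so $x$ is within $\sqrt\sigma$ of a vertex. Therefore $\sum_i\operatorname{area}(U_{ik}\cap\Pi)\le CN\sigma^{3/2}$. Integrate over $\Pi$ and sum over $k$. □

The next estimate is the main step. Points of $U$ that are confined in many directions occupy little volume. Points confined in few directions are determined by few balls, and we count them scale by scale. Part 2 of the proof uses a volume-product argument of the kind found in [12]. Part 3 adapts the technique of Macbeath regions and cap coverings [13].

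**Proposition 6.** *For each integer $1\le K\le n$ and $0<v\le1$,*
$$G(v)\le Cv^{\gamma},\qquad\gamma=\frac K{K+1}\sqrt{2(n+1-K)}-\frac{3K}2-1.$$

**Proof.** Define $\kappa$ and $\delta$ by $\sigma=\kappa^{2K+2}$ and $\delta=\kappa^K$, so that $\sigma\le\delta^2\le1$. Put $h_i=\sigma-p_i$. Then $0\le h_i\le C$ on $U$. The volume of a possibly nonmeasurable subset of $U$ means its outer measure.

*1. The balls that confine a point.* Reflect the cover in the facets of $P$ to obtain a cover of the concentric box $\widehat P$ with tripled edges, by at most $3^nN$ balls. A reflected center is no closer to any point of $P$ than the original center. So (6) persists, and now $p\ge0$ on $\widehat P$.

Fix $x\in U$. The function $y\mapsto p(y)+\|y-x\|^2$ is a maximum of affine functions with gradients $2(s_i-x)$. It is at most $\sigma$ at $x$ and, for small $\sigma$, exceeds $\sigma$ on $\partial\widehat P$. Its minimum over $\widehat P$ is therefore interior, and it is nonnegative. By the optimality condition and Carathéodory's theorem, a convex combination of $n+1$ of these affine functions is a nonnegative constant. Denote their indices by $i(j)$ and their weights by $\lambda_j$, $1\le j\le n+1$; repetitions and zero weights are allowed. These data depend on $x$, and
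$$\sum_j\lambda_j(s_{i(j)}-x)=0,\qquad\sum_j\lambda_jh_{i(j)}(y)\le\sigma+\|y-x\|^2\quad(y\in\mathbb R^n).\tag{7}$$
Put $w_j=2\lambda_j(x-s_{i(j)})$ and $\hat w_j=(w_j,\lambda_j)\in\mathbb R^{n+1}$. Then $\sum_j\hat w_j=(0,1)$ and
$$\lambda_j\bigl(h_{i(j)}(y)-h_{i(j)}(x)\bigr)=\bigl\langle\hat w_j,\,(y-x,\|y-x\|^2)\bigr\rangle.\tag{8}$$

Order the $\hat w_j$ greedily, each time choosing a vector farthest from the span of those already chosen. Let $\ell_1\ge\dots\ge\ell_{n+1}$ be these distances. For $1\le k\le K$ let $m_k$ be the number of $j$ with $\ell_j>\kappa^k$, and put $m_0=0$.

In the Gram–Schmidt basis, the $j$-th coordinate of each of the vectors is at most $\ell_j$ in absolute value. By back substitution, each vector is within $\kappa^k$ of a linear combination of $\hat w_1,\dots,\hat w_{m_k}$ with coefficients at most $2^n$ in absolute value. Summing gives
$$(0,1)=\sum_{j\le m_k}\mu_j\hat w_j+e,\qquad|\mu_j|\le C,\quad\|e\|\le C\kappa^k.$$
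Suppose that $y\in U$ satisfies $\lambda_jh_{i(j)}(y)\le C\delta^2$ for all $j\le m_k$. Take the inner product of this identity with $(y-x,\|y-x\|^2)$. By (7) and (8), $\|y-x\|^2\le C\delta^2+C\kappa^k\|y-x\|$. Thus, for $y\in U$,
$$\lambda_jh_{i(j)}(y)\le C\delta^2\ \text{ for all }j\le m_k\quad\Longrightarrow\quad\|y-x\|\le C'\kappa^k.\tag{9}$$

Now discard the points $x\in U$ that fail the inequality
$$\operatorname{vol}(U\cap B(x,\delta))\ge c_0V\delta^n.\tag{10}$$
A grid of cubes of diameter $\delta$ shows that they have volume at most $V/2$ if the constant $c_0$ is small. The sequence $(m_1,\dots,m_K)$ takes boundedly many values. It is therefore constant on a set $U'$ of remaining points with $\operatorname{vol}U'\ge cV$. Put
$$q_k=m_k-m_{k-1},\qquad\bar m=\sum_{k=1}^Kq_k(K+1-k).$$

*2. The first inequality.* For $x\in U'$ let $A_x=(\sigma I+\sum_jw_jw_j^{\mathsf T})^{1/2}$. The positive definite matrix $\sigma I+\sum_j\hat w_j\hat w_j^{\mathsf T}$ has leading block $A_x^2$ and last diagonal entry at most 2. So its determinant is at most $2(\det A_x)^2$. That determinant also equals $\det(\sigma I+\Gamma)$, where $\Gamma$ is the Gram matrix of the $\hat w_j$. Expanding in principal minors of $\Gamma$ and keeping one term, we get
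$$2(\det A_x)^2\ge\sigma^{n+1}\prod_{j\le m_K}\frac{\ell_j^2}\sigma\ge\sigma^{n+1}\kappa^{-2\bar m}=:\Lambda^2 .$$

By (7) and (8), $\sum_j|\langle w_j,y-x\rangle|\le2\sigma+2\|y-x\|^2$ for $y\in U$. Hence
$$\|A_x(y-x)\|\le5\max\{\sigma,\|y-x\|^2\}\qquad(y\in U).\tag{11}$$
Take a maximal $\sqrt\sigma$-separated subset of $U'$. For distinct points $x,y$ of this subset, (11) shows that the ellipsoid $x+\frac1{11}A_xB$ lies strictly on the $x$ side of the bisector of $x$ and $y$. These ellipsoids are thus disjoint. They lie in a bounded region, so there are at most $C/\Lambda$ of them. Again by (11), each set $U\cap B(x,\sqrt\sigma)$ lies in $x+5\sigma A_x^{-1}B$ and has volume at most $C\sigma^n/\Lambda$. These sets cover $U'$, so
$$V\le C\sigma^n\Lambda^{-2}=C\sigma^{\bar m/(K+1)-1}.\tag{12}$$

*3. Labels.* The functions $H_i(y,t)=h_i(y)-\|y\|^2+t$ are affine on $\mathbb R^{n+1}$. Consider the polytope
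$$T=\{(y,t):\ y\in P,\ \ 0\le t\le1+\max\nolimits_{u\in P}\|u\|^2,\ \ H_i(y,t)\ge0\text{ for all }i\}.$$
For $x\in U'$, let $\nu_j$ be $\lambda_j$ rounded down to a power of 2 if $\lambda_j\ge\sigma$, and let $\nu_j=0$ otherwise. For each $k$ put
$$g_{x,k}=\sum_{m_{k-1}<j\le m_k}\nu_jH_{i(j)} .$$
For fixed $k$ there are at most $\widetilde N^{q_k}$ such functions, where $\widetilde N=3^nN(\log_2(1/\sigma)+3)$. To each such function $g$ associate the *cap* $D(g)=\{z\in T:g(z)\le3\delta^2\}$. By (7), $D(g_{x,k})$ contains
$$E_x=\{(y,\|y\|^2+t):\ y\in U\cap B(x,\delta),\ 0\le t\le\delta^2\},$$
and $\operatorname{vol}E_x\ge c_0V\delta^{n+2}$ by (10).

The *core* of a cap is its image under the homothety with ratio $1/2$ about its centroid. We use the classical Minkowski–Radon inequality: a nonnegative affine function on a convex body in $\mathbb R^{n+1}$ is everywhere at most $n+2$ times its value at the centroid. On the core, such a function is at least half its value at the centroid. Hence, if the cores of two caps $D_1,D_2$ meet, every affine function $H\ge0$ on $T$ satisfies
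$$\max\nolimits_{D_1}H\le2(n+2)\max\nolimits_{D_2}H.\tag{13}$$

For each $k$, choose among the caps $D(g_{x,k})$ a maximal family $\mathcal D_k$ with disjoint cores. Then $\sum_{D\in\mathcal D_k}\operatorname{vol}D\le2^{n+1}\operatorname{vol}T\le C$. As the *$k$-th label* of $x\in U'$, choose a cap of $\mathcal D_k$ whose core meets the core of $D(g_{x,k})$.

If $x$ and $y$ have the same $k$-th label, two applications of (13) give $g_{x,k}(y,\|y\|^2)\le C\delta^2$. Since $\lambda_j\le2\nu_j+\sigma$, the hypothesis of (9) holds for $m_{k-1}<j\le m_k$. So there is a constant $C_1\ge1$ such that
$$\text{points with the same first }k\text{ labels are at most }C_1\kappa^k\text{ apart}\qquad(0\le k\le K).\tag{14}$$

For $D=D(g)\in\mathcal D_k$, put $D^+=\{z\in T:g(z)\le6(n+2)\delta^2\}$ and let $Y_D$ be its projection to $\mathbb R^n$. By (13), the convex set $Y_D$ contains every point with $k$-th label $D$.

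Write $g=g_{x,k}$. Since $g(x,\|x\|^2)\le\delta^2$, the homothety with ratio $1/(6(n+2))$ about $(x,\|x\|^2)$ maps $D^+$ into $D$. Thus $\operatorname{vol}D^+\le C\operatorname{vol}D$. Choose points $z_l\in D^+$ whose projections form a maximal $3\delta$-separated subset of $Y_D$. The sets $\frac12(z_l+E_x)$ are disjoint and lie in $D^+$, so there are at most $C\operatorname{vol}D/(V\delta^{n+2})$ of them. Consequently
$$\sum_{D\in\mathcal D_k}\operatorname{vol}(Y_D+\delta B)\le\frac C{V\delta^2}.\tag{15}$$

*4. The second inequality.* Put $t_k=(k-1)/K$, so that $\kappa^{k-1}=\delta^{t_k}$. By Steiner's formula, $\operatorname{vol}(Y_D+rB)$ is a polynomial in $r$ of degree $n$ with nonnegative coefficients. Its value at $r=1$ is at most $C$. Hölder's inequality therefore gives
$$\operatorname{vol}(Y_D+C_1\kappa^{k-1}B)\le C\operatorname{vol}(Y_D+\delta B)^{t_k}.$$
Let $\chi_k(x)$ count the caps $D\in\mathcal D_k$ with $\operatorname{dist}(x,Y_D)\le C_1\kappa^{k-1}$. By (15) and Hölder's inequality for the sum over $D$,
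$$\int\chi_k\le C(V\delta^2)^{-t_k}\widetilde N^{q_k(1-t_k)}.$$
Markov's inequality now gives a set $U''\subset U'$ of volume at least $cV$ on which, for all $k$,
$$\chi_k\le M_k:=CV^{-1}(V\delta^2)^{-t_k}\widetilde N^{q_k(1-t_k)}.$$

If $x,y\in U''$ share their first $k-1$ labels, then by (14) the $k$-th label of $y$ is counted in $\chi_k(x)$. So at most $M_1\cdots M_K$ sequences of labels occur on $U''$. By (14), the points with a given sequence lie in a ball of radius $C_1\delta$. Hence $V\le C\delta^nM_1\cdots M_K$. Since $\sum_kt_k=(K-1)/2$ and $\sum_kq_k(1-t_k)=\bar m/K$, this reads
$$V^{(3K+1)/2}\le C\delta^{\,n+1-K}\widetilde N^{\bar m/K}.\tag{16}$$

*5. Conclusion.* Write $V=C_2\sigma^a$ and $\widetilde N=\sigma^{-b}$, where the constant $C_2\ge\operatorname{vol}P$ is large enough to absorb the constants in (12) and (16). Then $a,b\ge0$, and those inequalities give
$$\bar m\le(K+1)(a+1),\qquad\frac{3K+1}2\,a+\frac{\bar m}K\,b\ge\frac{K(n+1-K)}{2(K+1)}.$$
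Substitute the first into the second and multiply by $K/(K+1)$. As $K(3K+1)/(K+1)\le3K-1$, we obtain
$$(a+1)\Bigl(b+\frac{3K-1}2\Bigr)\ge\Bigl(\frac K{K+1}\Bigr)^2\,\frac{n+1-K}2 .$$
The inequality of arithmetic and geometric means gives $a+b\ge\gamma+1/2$. Hence $V=C_2\widetilde N\sigma^{a+b}\le CN\sigma^\gamma$. □

## 5. Proofs of the theorems

**Proof of Theorem 1.** (a) Take $K=\lfloor n^{1/4}\rfloor$ in Proposition 6. Then
$$\gamma\ge\sqrt{2n}-\frac{\sqrt{2n}}{K+1}-\frac{\sqrt2\,(K-1)}{\sqrt n}-\frac{3K}2-1\ge\sqrt{2n}-3n^{1/4}-2 .$$
Together with Proposition 5 and the boundedness of $G$, this gives $G(v)\le Cv^{\gamma_n^-}$ for all $v>0$. The upper bound follows from (4), where the term 1 is absorbed because $\rho(\varepsilon)\le\varepsilon\rho(1)$. The lower bound follows from (3) and Proposition 4.

(b) If $\mathcal R_*(\varepsilon)=O(\varepsilon^\gamma\rho(\varepsilon)^{-n})$, then $G(v)=O(v^\gamma)$ by (3), and $\gamma\le\gamma_n^+$ by (a). Now (4) gives the first assertion.

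For the second, put $\beta=n-1/4$ and $a_k=2^{k\beta}G(2^{-k})$ for $k\ge0$. Then $a_{k+1}\le2^\beta a_k$ and $a_k\ge c2^{k(\beta-\gamma_n^+)}$. Call $k$ a *peak* if $a_k\ge a_i$ for all $i<k$. The running maximum of the sequence grows only at peaks, and then by a factor at most $2^\beta$. So there are at least $k(1-\gamma_n^+/\beta)-C$ peaks up to $k$.

At a peak we have $G(v)\le Ca_kv^\beta$ for all $v\ge\varepsilon:=2^{-k}$. By (4), (3) and Proposition 4,
$$\mathcal R(\varepsilon)\le1+CG(\varepsilon)\rho(\varepsilon)^{-n}\le C\mathcal R_*(\varepsilon).$$

(c) Divide $P$ into $k^n$ equal boxes similar to $P$. Place in them copies of a given cover, scaled by $1/k$, so that neighboring copies are mirror images. For any point, a nearest copy of each center lies in that point's own box. The depth is thus multiplied by $k^{-\alpha}$, which gives $G(v)\le k^nG(k^{-\alpha}v)$. Taking $k=\lceil3^{1/\alpha}r_j/\rho(\varepsilon)\rceil$ shows that each term of the sum in (3) is at most $CG(\varepsilon)\rho(\varepsilon)^{-n}$. There are at most $C\log(2/\varepsilon)$ terms. □

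**Proof of Theorem 2.** Here constants may also depend on $\theta$. Let $f\in\theta\mathcal F$, and let $B(s,R)$ be one of the balls (1) of a smallest certificate. Among the bisected boxes with centers in this ball, if there are any, let $Q$ be a deepest one, and put $v=\omega(r(Q))\le\omega(r_0)$. By (2),
$$\omega(R)\le f(s)-f_*+\varepsilon\le2v+\theta\omega(R),$$
so $R\le\rho(2v/(1-\theta))$. By Comment 2, the centers of these boxes are $c\rho(v)$-separated. Their number is therefore at most $C\bigl(\rho(2v/(1-\theta))/\rho(v)\bigr)^n$. This is bounded if $\rho(2v)=O(\rho(v))$. Summing over the certificate proves the first assertion.

For the converse, put $d=2\rho(\varepsilon)$ and take $M\ge c\rho(\varepsilon)^{-n}$ disjoint open balls $B_i$ of radius $d$ with centers $z_i\in P$. Apply Proposition 2 with
$$f_0=0,\qquad g_i=\min\{0,\ \omega(\|\cdot-z_i\|)-\omega(d)\},\qquad f_i=\theta g_i.$$
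A certificate for $f_i$ consists of $z_i$, a $\rho(\varepsilon)$-net of $P\cap B_i$, and a $\rho((1+\theta)\varepsilon)$-net of $P\setminus B_i$. Thus $N_*(f_i,\varepsilon)\le C\rho((1+\theta)\varepsilon)^{-n}$, and every method has ratio at least
$$c\bigl(\rho((1+\theta)\varepsilon)/\rho(\varepsilon)\bigr)^n .$$
If this quantity is bounded as $\varepsilon\to0$, iteration gives $\rho(2v)=O(\rho(v))$. □

## 6. Examples

Table 1 applies the theorems to three families of bounds, with constants $L_0,L_1>0$. The second family includes the bounds used in [2] for the modified Ackley and Hölder table functions.

| $L(\eta)$ | Order of $\rho(\varepsilon)$ | Ratio of Algorithm II of [2], $n=2$ | Optimal ratio, $n=2$ | Optimal ratio, $n=3$ | Ratio with a margin |
|---|---|---|---|---|---|
| $L_0$ | $\varepsilon$ | $\ge c\varepsilon^{-2}$ | $\varepsilon^{-1/2}$ | $\varepsilon^{-3/2}$ | bounded [6, 7] |
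| $L_0+L_1/\eta$ | $\varepsilon^2$ | $\ge c\varepsilon^{-4}$ | $\varepsilon^{-5/2}$ | $\varepsilon^{-9/2}$ | bounded |
| $e^{1/\eta}$ | $\varepsilon^2e^{-1/\varepsilon}$ | $\ge c\varepsilon^{-4}e^{2/\varepsilon}$ | $\varepsilon^{-5/2}e^{2/\varepsilon}$ | $\varepsilon^{-9/2}e^{3/\varepsilon}$ | unbounded |

Table 1: Orders of competitive ratios as $\varepsilon\to0$. The algorithm of Section 2 attains the optimal ones.
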